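# Exact rate and fluctuations of the spectral distance of weight matrices, with application to early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Yao stop the training of a neural network when the eigenvalue histogram of a weight matrix moves too far, in $L_1$ distance, from a fitted Marčenko–Pastur density. Their threshold, of order $\sqrt{\log n}/n^{1/3}$, comes from an upper bound that treats the $n$ eigenvalues as independent. We find the exact asymptotic value of this distance for the true eigenvalues of a random weight matrix, for every number of bins at which the distance tends to zero. The optimal rate is $(\log n)^{1/4}/\sqrt n$, with an explicit constant and a matching lower bound. The entries need not be Gaussian, and finitely many spikes are allowed. For the number of bins used in practice, we show that the fluctuations have order $n^{-5/6}$ and come from the two extreme eigenvalues. We also treat the equal-count histogram computed by the original algorithm, whose asymptotic value contains no unknown parameter.

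**Keywords:** Weight matrices, Marčenko–Pastur law, Histogram, Tracy–Widom law, Early stopping

## 1 Introduction

The weight matrices of a deep network are random at initialization, and their spectra then follow the Marčenko–Pastur (MP) law. Martin and Mahoney (2021) documented how training deforms these spectra. Meng and Yao (2023) turned this observation into a stopping rule that needs no test data. They compute the $L_1$ distance $\hat s_n$ between an $M$-bin histogram of the $n$ eigenvalues and a fitted MP density. Their main theoretical result states that, for $n$ *independent* draws from the MP law,
$$\hat s_n=O_p\Big(\frac1{n^{1/3}}+\frac1M+\sqrt{\frac{M\log n}{n}}\Big).\tag{1}$$
Eigenvalues, however, are much more evenly spaced than independent points. Prakash and Martin (2026) recently observed the resulting miscalibration numerically for the Kolmogorov–Smirnov distance.

For independent points and a known density, the $L_1$ error of a histogram is classical (Devroye and Györfi, 1985). For eigenvalues, Jing et al. (2010) proved consistency of kernel estimators, and Pan et al. (2011) obtained pointwise limit theorems at bandwidths much larger than $n^{-1/2}$. Eigenvalue rigidity (Bloemendal et al., 2014) readily gives $\hat s_n=O_p(n^{-1/2+\varepsilon})$ for a suitable $M$. Even a uniform counting bound of logarithmic size, which is the optimal size for the Laguerre unitary ensemble (Lu and Yue, 2026), would give only $\sqrt{\log n/n}$, and no lower bound.

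The exact answer depends on the typical fluctuation of a bin count. Gaussian fluctuations with logarithmic variance go back to Costin and Lebowitz (1995). For covariance matrices, see Su (2006) in the complex Gaussian case, Dallaporta (2013) under moment matching, and Li et al. (2021) for smooth mesoscopic statistics. We prove the counting estimates we need in Appendix B.1. They are tools, and our contributions concern the distance itself:

1. We determine $\hat s_n$ up to a factor $1+o_p(1)$ for true eigenvalues, whenever $M\to\infty$ and $M=o(n)$. This gives the optimal rate and constant over all deterministic choices of $M$.
2. We identify the fluctuations of $\hat s_n$ when $M\to\infty$ and $M\le n^{3/8}$. This range includes the original choice $M=2\lfloor n^{1/3}\rfloor$.
3. We obtain a parameter-free equivalent for the statistic computed by the algorithm of Meng and Yao, and hence a sharp threshold.

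**Table 1.** Orders of the spectral distance. The last three rows are exact.

| Setting | Order | Best rate |
|---|---|---|
| Bound (1) | $n^{-1/3}+1/M+\sqrt{M\log n/n}$ | $(\log n/n)^{1/3}$ |
| Independent points | $1/M+\sqrt{M/n}$ | $n^{-1/3}$ |
| Eigenvalues, equal widths | $1/M+M\sqrt{\log(n/M)}/n$ | $(\log n)^{1/4}/\sqrt n$ |
| Eigenvalues, equal counts | $(\log M)/M+M\sqrt{\log(n/M)}/n$ | $(\log n)^{3/4}/\sqrt n$ |

Sections 2 and 3 state the results. Appendix A collects the results quoted from random matrix theory (RMT), and Appendix B contains the proofs.

## 2 Spectral Distance

For $0<a<b$ put
$$p_{a,b}(x)=\frac{2\sqrt{(b-x)_+(x-a)_+}}{\pi(\sqrt b-\sqrt a)^2\,x}.$$
With $a=\sigma^2(1-\sqrt c)^2$ and $b=\sigma^2(1+\sqrt c)^2$, this is the MP density, denoted by $p$. Let $M=M_n$ be deterministic, $h=(b-a)/M$ and $B_j=(a+(j-1)h,\,a+jh]$. The histogram $\hat p_M$ of $X_1,\dots,X_n$ equals $\#\{i:X_i\in B_j\}/(nh)$ on $B_j$. With $\hat a=X_{(1)}$, $\hat b=X_{(n)}$ and $\hat p=p_{\hat a,\hat b}$, the statistic in (1) is
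$$\hat s_n=\int_a^b|\hat p_M-\hat p|\,dx .$$

### 2.1 Null models

**Model 1: independent points.** The $X_i$ are independent with a fixed density $p$.

**Model 2: random weights.** The $X_i$ are the eigenvalues of $WW^T$, where $W$ is $n\times N$ with entries $\sigma\xi_{i\mu}/\sqrt N$. The $\xi_{i\mu}$ are independent copies of a real variable with mean 0, variance 1 and all moments finite. We take $c=n/N$ and assume $c\to c_0\in(0,1)$. Uniform and Gaussian initializations are included.

**Model 3: random weights with spikes.** Fix integers $r_-,r_+\ge r\ge0$. Replace $W$ by $W+A$, where $A$ has rank at most $r$ and may depend on $W$ in any way. Discard the $r_-$ smallest and $r_+$ largest eigenvalues, and compute the statistics from the remaining $n'=n-r_--r_+$.

### 2.2 Exact rate

Let $U$ be uniform on $[-\frac12,\frac12]$ and let $Z$ be an independent standard normal variable. We first sharpen (1) under its own hypothesis. Apart from the estimated edges, this is the classical formula of Devroye and Györfi (1985).

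**Proposition 1.** *In Model 1, if $M\to\infty$ and $M/n\to0$, then*
$$\hat s_n=(1+o_p(1))\int_a^bE\Big|hp'(x)U+\sqrt{\tfrac{p(x)}{nh}}\,Z\Big|\,dx .$$
*The integral has order $1/M+\sqrt{M/n}$.*

Our main result removes the independence assumption. Set
$$v=\frac{\sqrt{2\log(n/M)}}{\pi},\qquad \Psi_n(M)=\int_a^bE\Big|hp'(x)U+\frac{v}{nh}Z\Big|\,dx .$$

**Theorem 2.** *In Models 2 and 3, if $M\to\infty$ and $M/n\to0$, then*
$$\hat s_n=(1+o_p(1))\,\Psi_n(M).$$
*Moreover, $\Psi_n(M)$ lies between the maximum and the sum of*
$$\frac{2}{\pi(1-c)M}\qquad\text{and}\qquad\frac{2M\sqrt{\log(n/M)}}{\pi^{3/2}\,n}.\tag{2}$$

To optimize over $M$, define at $c=c_0$
$$\psi(\nu)=\int_a^bE\Big|\frac{(b-a)p'(x)}{\nu}U+\frac{\nu}{\pi(b-a)}Z\Big|\,dx,\qquad\psi_*=\min_{\nu>0}\psi(\nu)>0 .$$

**Corollary 3.** *In Models 2 and 3, let $R_n=\sqrt n\,\hat s_n/(\log n)^{1/4}$.*

1. *$\hat s_n\to0$ in probability if and only if $M\to\infty$ and $M/n\to0$.*
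2. *If $M\sim\nu\sqrt n/(\log n)^{1/4}$, then $R_n\to\psi(\nu)$ in probability.*
3. *For every sequence $M_n$ and every $\varepsilon>0$, $P(R_n\ge\psi_*-\varepsilon)\to1$.*

### 2.3 Fluctuations

For $M=2\lfloor n^{1/3}\rfloor$, Theorem 2 gives $n^{1/3}\hat s_n\to1/(\pi(1-c_0))$, so the randomness is of lower order. Let $\bar p$ be the step function of bin averages of $p$. The number $\mathcal B_M=\int_a^b|p-\bar p|$ depends only on $c$ and $M$. Put
$$T_-=\frac{n^{2/3}(a-\hat a)}{\sigma^2\sqrt c\,(1-\sqrt c)^{4/3}},\qquad T_+=\frac{n^{2/3}(\hat b-b)}{\sigma^2\sqrt c\,(1+\sqrt c)^{4/3}} .$$
In Model 2 each converges in law to the Tracy–Widom distribution $TW_1$ (Johnstone, 2001; Feldheim and Sodin, 2010; Knowles and Yin, 2017).

**Theorem 4.** *In Model 2, if $M\to\infty$ and $M\le n^{3/8}$, then*
$$n^{2/3}\sqrt M\,(\hat s_n-\mathcal B_M)=-\frac{\zeta(3/2)}{\pi^2}\Big[\frac{T_-}{(1-\sqrt c)^{2/3}}+\frac{T_+}{(1+\sqrt c)^{2/3}}\Big]+o_p(1),$$
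*where $\zeta$ is the Riemann zeta function. For Gaussian entries, $(T_-,T_+)$ converges in law to two independent $TW_1$ variables.*

## 3 Spectral Criterion

Algorithm 2 of Meng and Yao uses bins containing equally many eigenvalues, so it does not need $a$ and $b$. Write $n'=n$ in Model 2. Let $H=\lfloor n'/M\rfloor$, $k_0=1$ and $k_j=n'-(M-j)H$ for $1\le j\le M$. With $\hat B_j=(X_{(k_{j-1})},X_{(k_j)}]$, the algorithm returns
$$\tilde s_n=\sum_{j=1}^M\int_{\hat B_j}\Big|\frac{k_j-k_{j-1}}{n'|\hat B_j|}-\hat p(x)\Big|\,dx .$$

**Theorem 5.** *In Models 2 and 3, if $M\to\infty$ and $M\le n^{1-\delta}$ for some fixed $\delta>0$, then*
$$\tilde s_n=(1+o_p(1))\,\Theta_n(M),\qquad\Theta_n(M)=\frac{\log M}{6M}+\frac{2M\sqrt{\log(n/M)}}{\pi^{3/2}\,n}.$$

Minimizing $\Theta_n$ over this range gives the following rule.

**Spectral criterion.** Fix $\varepsilon>0$, take $M=\lfloor(\pi^3/288)^{1/4}\sqrt n\,(\log n)^{1/4}\rfloor$, and stop when
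$$\tilde s_n>(1+\varepsilon)\Big(\frac{2}{9\pi^3}\Big)^{1/4}\frac{(\log n)^{3/4}}{\sqrt n}.$$
In Models 2 and 3 the probability of a false alarm tends to 0. It tends to 1 if $1+\varepsilon$ is replaced by $1-\varepsilon$.

**Remark.** For $M=2\lfloor n^{1/3}\rfloor$, Theorem 5 gives $\tilde s_n\sim\log n/(36n^{1/3})$. The implemented statistic therefore does not satisfy (1), and it eventually exceeds every threshold $C\sqrt{\log n}/n^{1/3}$. For $C=0.4$ the leading terms cross only near $\log n=207$, so this does not conflict with the experiments of Meng and Yao.

## 4 Conclusion

For true eigenvalues the optimal spectral distance is polynomially smaller than the independent model predicts, and its leading term does not depend on the law of the weights. All our statements are asymptotic, and we have not tested the new threshold on trained networks. Model 3 removes a fixed number of eigenvalues, so the gap-based spike detector of Meng and Yao is not covered. The fluctuations of $\hat s_n$ at the optimal $M$ remain open.

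## Appendix A. Preliminaries on RMT

The statistics are scale invariant, so we take $\sigma=1$. We write $\xi\prec\chi$, or $\xi=O_\prec(\chi)$, if $P(|\xi|>n^\varepsilon\chi)\le n^{-K}$ for all $\varepsilon,K>0$ and all large $n$, uniformly in the parameters. An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$. For variables bounded by a power of $n$, such bounds pass to moments with the loss of a factor $n^\varepsilon$.

### A.1 Rigidity and the local law

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S=WW^T$, and let $F$ be the MP distribution function. Put
$$D(t)=\#\{k:\lambda_k\le t\}-nF(t),\qquad\gamma_x=F^{-1}(x/n),\qquad\kappa(t)=\min(t-a,b-t),$$
and $D((t,t'])=D(t')-D(t)$.

**Theorem A.1** (Bloemendal et al., 2014, Theorem 2.10). $|\lambda_k-\gamma_k|\prec n^{-2/3}\min(k,n+1-k)^{-1/3}$. *Consequently $\sup_t|D(t)|\prec1$ and $k-nF(\lambda_k)\prec1$.*

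Let $R=(S-z)^{-1}$ and $m_n=n^{-1}\operatorname{tr}R$. The Stieltjes transform of $p$ is $m=(1-c-z+d)/(2cz)$, where $d(z)=\sqrt{z-a}\sqrt{z-b}$. It is a root of $\mathcal P(u)=czu^2+(z+c-1)u+1$. With $\Delta=m_n-m$,
$$\mathcal P(m_n)=d\Delta+cz\Delta^2.\tag{3}$$
For $t\in[a,b]$ and $0<y\le1$ we have $\operatorname{Im}m\asymp|d|\asymp\sqrt{\kappa(t)+y}$ at $z=t+iy$ (ibid., Lemma 3.3). Put $\underline m=czm+c-1$ and
$$G(z)=\begin{pmatrix}-z&W\\W^T&-I\end{pmatrix}^{-1}=\begin{pmatrix}R&RW\\W^TR&W^TRW-I\end{pmatrix},\qquad\Pi=\begin{pmatrix}mI&0\\0&\underline mI\end{pmatrix}.$$
The index $i$ refers to the first block and $\mu$ to the second.

**Theorem A.2** (Knowles and Yin, 2017, Theorem 3.6). *Fix $\tau>0$. For deterministic unit vectors $\mathbf u,\mathbf u'$, $\tau\le|z|\le1/\tau$ and $\operatorname{Im}z\ge n^{-1+\tau}$,*
$$\langle\mathbf u,(G-\Pi)\mathbf u'\rangle\prec\sqrt{\frac{\operatorname{Im}m}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}.$$

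Let $\mathcal Z$ be the union of the rectangle $[a,b]+i[1/n,1]$ and the broken line through $b+i$, $b+1+i$ and $z_*=b+1+in^{-1/2}$. From now on $y=\operatorname{dist}(z,[a,b])$. On $\mathcal Z$,
$$\langle\mathbf u,(G-\Pi)\mathbf u'\rangle\prec(ny)^{-1/2},\qquad\|G\|\prec\frac1y,\qquad\Delta\prec\frac1{ny},\qquad\Delta'\prec\frac1{ny^2}.\tag{4}$$
The first bound extends below height $n^{-1+\tau}$ as follows. For real $\mathbf u$, the function $g=\langle\mathbf u,G\mathbf u\rangle$ is a real constant plus the Stieltjes transform of a positive measure. Hence $y|g(t+iy)|$ increases with $y$. Now polarize and use that $\tau$ is arbitrary. The other bounds follow from Theorem A.1 and $n\Delta=\int D(x)(x-z)^{-2}dx$. They also hold for any bounded $z$ with $y\ge n^{-1/3}$.

### A.2 Loop equation

We use the loop equation (Johansson, 1998) together with the cumulant expansion (Lytova and Pastur, 2009). Write $\partial=\partial/\partial W_{i\mu}$. Then
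$$\partial G_{i\mu}=-G_{ii}G_{\mu\mu}-G_{i\mu}^2,\qquad\partial G_{ii}=-2G_{ii}G_{i\mu},\qquad\partial G_{\mu\mu}=-2G_{\mu\mu}G_{i\mu}.$$
Let $\varkappa_k$ be the cumulants of $\xi_{11}$. Taylor's formula gives
$$E[W_{i\mu}g]=\sum_{k=1}^3\frac{\varkappa_{k+1}}{k!\,N^{(k+1)/2}}E\,\partial^kg+O(n^{-5/2+\varepsilon}).$$
This requires $g,\dots,\partial^4g$ to be bounded by a power of $n$, and $\sup|\partial^4g|\prec1$ over the values $|W_{i\mu}|\le n^{-1/4}$. Both conditions hold in Appendix B.1. Indeed $\|G\|\le C/\operatorname{Im}z$, and by the resolvent identity the entries of $G$ remain $\prec1$ when one entry of $W$ changes by $O(n^{-1/4})$.

Apply the expansion to $n(1+zm_n)\Phi=\sum_{i,\mu}W_{i\mu}G_{i\mu}\Phi$, where $\Phi=\Phi(W)$. Since $\sum_\mu G_{\mu\mu}=n(1+zm_n)-N$ and $\sum_{i,\mu}G_{i\mu}^2=n(zm_n)'$, we get
$$nE[\mathcal P(m_n)\Phi]=-cE[(zm_n)'\Phi]+\frac1N\sum_{i,\mu}E[G_{i\mu}\partial\Phi]+\mathcal R(z),\tag{5}$$
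$$\mathcal R=\frac{\varkappa_3}{2N^{3/2}}\sum_{i,\mu}E\,\partial^2(G_{i\mu}\Phi)+\frac{\varkappa_4}{6N^2}\sum_{i,\mu}E\,\partial^3(G_{i\mu}\Phi)+O(n^{-1/2+\varepsilon}).\tag{6}$$
If $\Phi$ does not depend on $z$, then (5) shows that $\mathcal R$ is analytic in the upper half-plane. For Gaussian entries and Lipschitz $\Phi$, integration by parts gives (5) with $\mathcal R=0$.

## Appendix B. Technical Proofs

### B.1 Eigenvalue counts in short intervals

Lemma B.1 adapts the moment argument of Bourgade et al. (2022). The separation of microscopic and mesoscopic scales follows Bourgade and Mody (2019) and Landon and Sosoe (2020).

**Lemma B.1.** *For $z\in\mathcal Z$ with $y\le n^{-23/24}$, we have $\|\Delta\|_4\le C/(ny)$. Hence, by (4), $\|\Delta\|_4\le C(ny)^{-3/4}$ and $\|m_n\|_4\le C$ on all of $\mathcal Z$.*

*Proof.* Write $\mathcal P=\mathcal P(m_n)$ and $\theta=1/(ny)\ge n^{-1/24}$. The second root $\tilde m=1/(czm)$ satisfies $\operatorname{Im}\tilde m\le-|d|/C$, because $\operatorname{Im}(zm)\ge a\operatorname{Im}m$. Thus $|m_n-\tilde m|\ge|d|/C$. Since $|m-\tilde m|\le C|d|$ and $\mathcal P=cz\Delta(m_n-\tilde m)$,
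$$|\Delta|(|d|+|\Delta|)\le C|\mathcal P|.\tag{7}$$
In particular, $\operatorname{Im}m_n$ and $|\mathcal P'(m_n)|$ are at most $C(|d|+|\mathcal P|^{1/2})$.

We have $\partial m_n=-2(R^2W)_{i\mu}/n$. On the event $\|S\|\le5$, which has overwhelming probability,
$$\frac{|(zm_n)'|}{n}\le C\theta\operatorname{Im}m_n,\qquad\frac1{nN}\Big|\sum_{i,\mu}G_{i\mu}\partial m_n\Big|\le C\theta^2\operatorname{Im}m_n .$$
The second bound also holds with $\partial\overline{m_n}$. Take $\Phi=\mathcal P\overline{\mathcal P}^{\,2}$ in (5). By (6), $|\mathcal R|\le n^{1/2+\varepsilon}$. Therefore
$$E|\mathcal P|^4\le CE\big[\theta(|d|+|\mathcal P|^{1/2})|\mathcal P|^3+\theta^2(|d|^2+|\mathcal P|)|\mathcal P|^2\big]+n^{-1/3}.$$
Young's inequality and $n^{-1/3}\le\theta^8$ give $\|\mathcal P\|_4\le C\theta(|d|+\theta)$. Finally, (7) implies $|\Delta|\le\theta+C|\mathcal P|/(|d|+\theta)$. ∎

Let $L(z)=\int\log(z-x)\,dD(x)=\int D(x)(z-x)^{-1}dx$ and $Y=-\pi^{-1}\operatorname{Im}L$. Then $Y$ is the Poisson integral of $D$, so $Y\prec1$ and $Y(z_*)\prec n^{-1/2}$. Also $L'=-n\Delta$ and $\partial Y=-\frac2\pi\operatorname{Im}G_{i\mu}$.

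We have $D(t)-Y(t+i/n)=\int g(n(x-t))\,dD(x)$, where
$$g(u)=1_{\{u\le0\}}-\frac12+\frac{\arctan u}{\pi}=-\frac{u}{\pi(1+u^2)}+O\Big(\frac1{1+u^2}\Big).$$
This difference is therefore at most $C(1+|\Delta(t+i/n)|)$ in absolute value. Integrating Lemma B.1 vertically gives
$$\|D(t)-Y(t+i\ell/n)\|_2\le C(1+\log\ell),\qquad t\in[a,b],\quad1\le\ell\le\log n.\tag{8}$$

**Lemma B.2.** *For $1\le k\le4$ let $w_k=t_k+i\eta_k$, with $t_k\in(a,b)$ and $1/n\le\eta_k\le n^{-1/4}$, and let $\alpha_k\in[-1,1]$. Assume one of the following:*

*(i) all $\eta_k$ equal $n^{-1/4}$;*

*(ii) $\alpha_1=-\alpha_2$, $\alpha_3=-\alpha_4$, and $|w_1-w_2|,|w_3-w_4|\le n^{-1/4}$.*

*Put $\kappa=\min_k\kappa(t_k)$ and*
$$Q=\sum_k\alpha_kY(w_k),\qquad\rho_l=\frac{\operatorname{Im}m_n(w_l)}{\pi p(t_l)},\qquad V_l=\frac{\alpha_l}{\pi^2}\sum_k\alpha_k\log\frac1{|w_k-\bar w_l|}.$$
*If $|f(0)|\le\log n$ and $f',\dots,f^{(4)}$ are bounded by a constant, then*
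$$E[Qf(Q)]=\sum_lV_l\,E[\rho_lf'(Q)]+O\big(\kappa^{-1}+\kappa^{-1/2}\|f(Q)\|_2\big).$$

*Proof.* We may take $f$ real. Put $\Phi=f(Q)$. Let $\Gamma_k\subset\mathcal Z$ be the broken line through $w_k$, $t_k+i$, $b+1+i$ and $z_*$. On it $|d|\ge\sqrt{\kappa+y}/C$, and
$$Y(w_k)=-\frac n\pi\operatorname{Im}\int_{\Gamma_k}\Delta\,dz+O_\prec(n^{-1/2}).$$
By (3) and (5),
$$d\,nE[\Delta\Phi]=-cznE[\Delta^2\Phi]-c(zm)'E\Phi-cE[(z\Delta)'\Phi]+\sum_l\alpha_lE[J_lf'(Q)]+\mathcal R,\tag{9}$$
where
$$J_l=-\frac2{\pi N}\sum_j\frac{\lambda_j}{\lambda_j-z}\,\frac{\eta_l}{|\lambda_j-w_l|^2}.$$
We divide (9) by $d$ and integrate along $\Gamma_k$.

*The first three terms.* Each contributes $O(\kappa^{-1/2}\|\Phi\|_2)$. For the first, use $\int n(ny)^{-3/2}|dz|\le C$. For the second, use $|(zm)'|\le Cy^{-1/2}$. For the third, integrate by parts and use $|(1/d)'|\le C\kappa^{-1/2}/y$ and $\int(ny)^{-3/4}y^{-1}|dz|\le C$.

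*The main term.* Insert
$$\frac{\lambda}{\lambda-z}=\frac{\bar w_l}{\bar w_l-z}+\frac{z(\bar w_l-\lambda)}{(\lambda-z)(\bar w_l-z)}$$
into $J_l$. Lemma B.1 and (4) give $E\,n^{-1}\sum_j|\lambda_j-z|^{-2}\le C/y$ on $\mathcal Z$. By Cauchy–Schwarz and $p(t)=|d(t)|/(2\pi ct)$,
$$E\Big|J_l-\frac{|d(t_l)|\,\rho_l}{\pi(z-\bar w_l)}\Big|\le\frac{C\sqrt{\eta_l}}{(y+\eta_l)\sqrt y}.$$
The right side has bounded integral along $\Gamma_k$. Next, $d(t_l)=i|d(t_l)|$ and $|d(z)-d(t_l)|\le C|z-\bar w_l|^{1/2}$. Hence $|d(t_l)|/d(z)=-i+O(\kappa^{-1/2}|z-\bar w_l|^{1/2})$, and
$$-\frac1\pi\operatorname{Im}\int_{\Gamma_k}\frac{|d(t_l)|\,dz}{\pi(z-\bar w_l)d(z)}=\frac1{\pi^2}\log\frac1{|w_k-\bar w_l|}+O(\kappa^{-1/2}).$$
Since $E\rho_l\le C\kappa^{-1/2}$, we obtain the stated main term with error $O(\kappa^{-1})$.

*The remainder in case (i).* All resolvents involved have norm $\prec n^{1/4}$ and satisfy $G_{i\mu}\prec n^{-3/8}$. Their entries are $O(1)$ with overwhelming probability. Each term of $\partial^2(G_{i\mu}\Phi)$ is some $f^{(j)}(Q)$ times a product of type $G_{i\mu}G_{i\mu}G_{i\mu}$ or $G_{ii}G_{i\mu}G_{\mu\mu}$, possibly at different spectral parameters. The first type sums over $i,\mu$ to $O_\prec(n^{7/8})$. The second sums to $O_\prec(n^{5/4})$, by the norm bound. The $\varkappa_4$ term of (6) is $O(1+E|\Phi|)$. Thus $|\mathcal R|\le C(1+\|\Phi\|_2)$, which suffices.

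*The remainder in case (ii).* By (4),
$$\partial^2(G_{i\mu}\Phi)=-2m\underline m\,f'(Q)\,\partial Q+O_\prec((ny)^{-1/2}).$$
Applying (4) to vectors that are constant on one block gives $\sum_{i,\mu}\partial Q\prec n$. The $\varkappa_4$ term is $O(n^\varepsilon)$. Hence $|\mathcal R|\le Cn^\varepsilon y^{-1/2}$. Since $\mathcal R/d$ is analytic, we may replace $\Gamma_1-\Gamma_2$ by the path that rises from $w_1$ to height $n^{-1/4}$, moves horizontally, and descends to $w_2$. The integral is then $O(\kappa^{-1/2}n^{-1/8+\varepsilon})$. The same applies to $\Gamma_3-\Gamma_4$. ∎

**Lemma B.3.** *For $t,t'\in(a,b)$,*
$$ED(t)^2\le\frac{C\log n}{\kappa(t)},\qquad E(D(t')-D(t))^2\le\frac{C\log(2+n|t'-t|)}{\min(\kappa(t),\kappa(t'))}.\tag{10}$$
*Suppose also that $n^{2/5}\le M=o(n)$. Let $I,I'$ be intervals of length $\asymp1/M$ whose distances from each other and from $\{a,b\}$ are bounded below, both contained in $(a,b)$. Then $(D(I),D(I'))/v$ converges in law to $N(0,I_2)$.*

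*Proof.* With $f(x)=x$, Lemma B.2 gives $EQ^2\le C(1+\max_l|V_l|)/\kappa$. Apply this to
$$Y(t+in^{-1/4}),\qquad Y(t+i/n)-Y(t+in^{-1/4}),\qquad Y(t'+i/n)-Y(t+i/n),$$
and use (8). This proves the first bound, and the second when $|t'-t|\le n^{-1/4}$. Otherwise the second follows from the first.

For the limit, let $I=(t_1,t_2]$, $I'=(t_3,t_4]$, $\ell=\log(n/M)$ and $\eta_k=\ell/n$, and use case (ii). Then $V_l=\alpha_l^2v^2/2+o(v^2)$, and $\|\rho_l-1\|_2\to0$ by Lemma B.1. Take $f(x)=ve^{iux/v}$. The characteristic function $\chi$ of $Q/v$ satisfies
$$\chi'(u)=-(\alpha_2^2+\alpha_4^2)\,u\,\chi(u)+o(1),$$
locally uniformly in $u$. So $Q/v$ converges to $N(0,\alpha_2^2+\alpha_4^2)$. By (8), replacing $Y(w_k)$ by $D(t_k)$ costs $O(\log\ell)=o(v)$ in $L^2$. The Cramér–Wold device finishes the proof. ∎

Write $\bar j=\min(j,M+1-j)$.

**Lemma B.4.** *Let $M\to\infty$ and let $Z_1,\dots,Z_M$ satisfy $EZ_j^2\le CM/\bar j$. Suppose that, for every $\varepsilon>0$, $(Z_j,Z_k)$ converges in law to $N(0,I_2)$ along all index sequences with $\bar j,\bar k,|j-k|\ge\varepsilon M$. Then, for deterministic $C$-Lipschitz functions $\phi_j$,*
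$$\frac1M\sum_j\big(\phi_j(Z_j)-E\phi_j(Z)\big)\to0\quad\text{in }L^1 .$$

*Proof.* Assume $\phi_j(0)=0$. The indices with $\bar j<\varepsilon M$ contribute $O(\sqrt\varepsilon)$. For the others, truncating $\phi_j$ at $\pm K$ costs $O(1/(\varepsilon K))$. Expand the second moment of the truncated average. Pairs with $|j-k|\ge\varepsilon'M$ contribute $o(1)$, because weak convergence is uniform over functions with bounded supremum and Lipschitz norms. The other pairs contribute $O(K^2\varepsilon')$. Let $\varepsilon'\to0$, $K\to\infty$ and $\varepsilon\to0$, in this order. ∎

### B.2 Proof of Proposition 1 and Theorem 2

Put $\hat\delta=|\hat a-a|+|\hat b-b|$. The derivatives $\partial_ap_{a,b}$ and $\partial_bp_{a,b}$ have locally bounded $L_1$ norms. Also $|\sqrt{(x-\hat a)_+}-\sqrt{x-a}|\le|\hat a-a|/\sqrt{x-a}$ for $x>a$, and similarly at $b$. For small $\hat\delta$ this gives
$$\int|\hat p-p|\le C\hat\delta,\qquad|\hat p-p|\le C\hat\delta\,\kappa^{-1/2}\ \text{ on }(a,b).\tag{11}$$

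*Reduction.* The density $p$ is unimodal with maximum $1/(\pi\sqrt c(1-c))$. Since $E|U|=1/4$ and $E|Z|=\sqrt{2/\pi}$, Jensen's inequality and the triangle inequality give the bounds (2). In particular $\Psi_n\ge n^{-1/2}/C$.

In Model 3, interlacing of singular values gives
$$\lambda_k\le X_{(k)}\le\lambda_{k+r_-+r}.\tag{12}$$
So $\hat\delta\prec n^{-2/3}$ in both models, and we may replace $\hat p$ by $p$. By (12), each bin count differs from its value in Model 2 by $O(1)$. This costs $O(M/n)=o(\Psi_n)$, so it suffices to treat Model 2.

*Linearization.* Let a bar denote bin averages, and let $x_j$ be the midpoint of $B_j$. On $B_j$ the function $p-\bar p-\overline{p'}(x-x_j)$ has mean zero and derivative $p'-\overline{p'}$. Its total $L_1$ norm is thus at most $h\int|p'-\overline{p'}|$. This is $o(h)$, because $|p'|\le C\kappa^{-1/2}$ and $|p''|\le C\kappa^{-3/2}$.

Put $Z_j=D(B_j)/v$ and $\phi_j(x)=E|x+nh^2\,\overline{p'}(x_j)\,U/v|$. Since $\hat p_M=\bar p+D(B_j)/(nh)$ on $B_j$,
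$$\int_a^b|\hat p_M-p|=\frac vn\sum_j\phi_j(Z_j)+o(h),\qquad\Psi_n=\frac vn\sum_jE\phi_j(Z)+o(h).$$
By passing to subsequences we may distinguish two cases. If $M\le n^{2/5}$, Theorem A.1 shows that the two leading terms differ by $O_\prec(M/n)$, which is $o_p(h)$. If $M>n^{2/5}$, Lemma B.3 verifies the hypotheses of Lemma B.4, with Theorem A.1 covering $j=1,M$. The difference is then $o_p(Mv/n)$. This proves Theorem 2.

*Model 1.* Here $P(\hat a>a+x)\le e^{-nx^{3/2}/C}$, and similarly at $b$, so $\hat\delta=O_p(n^{-2/3})$. Define $D$ from the sample and repeat the linearization with $Z_j=D(B_j)/\sqrt{nh\bar p(x_j)}$. Then $EZ_j^2\le1$, and the multinomial central limit theorem gives the other hypothesis of Lemma B.4. The error is $o_p(h+\sqrt{M/n})$, since $\bar p-p\to0$ uniformly. The order of the integral follows as for (2). ∎

### B.3 Proof of Corollary 3

If $M$ is bounded along a subsequence, then $p$ stays at positive $L_1$ distance from all step functions on the bins. If $M\ge\varepsilon n$ along a subsequence, every nonzero value of $\hat p_M$ is at least some $\varepsilon'>0$. Then $|\hat p_M-p|\ge p$ wherever $p\le\varepsilon'/2$. In both cases (11) shows that $\hat s_n$ is bounded below with probability tending to one. Together with Theorem 2, this proves part 1.

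Part 2 follows from Theorem 2, because $v\sim\sqrt{\log n}/\pi$.

For part 3 we may assume $M\to\infty$ and $M=o(n)$. Pass to a subsequence on which $M(\log n)^{1/4}/\sqrt n\to\nu\in[0,\infty]$. If $0<\nu<\infty$, apply part 2. Otherwise (2) gives $R_n\to\infty$ in probability. The minimum $\psi_*$ exists and is positive, since $\psi$ is continuous and $\psi(\nu)\ge\max(\nu,1/\nu)/C$. ∎

### B.4 Proof of Theorem 4

Put $q=p-\bar p$, and $e=\hat p-p-D(B_j)/(nh)$ on $B_j$. Then $\hat s_n=\int_a^b|q+e|$, so
$$\Big|\hat s_n-\mathcal B_M-\int_a^be\operatorname{sgn}q\Big|\le2\int_a^b|e|\,1_{\{|q|\le|e|\}}.\tag{13}$$
Let $\tau_n=n^{-2/3}M^{-1/2}$. Tightness of $T_\pm$ gives $\hat\delta=O_p(n^{-2/3})$. By (11), $|e|\le C\hat\delta\kappa^{-1/2}+O_\prec(M/n)$.

With $x_0=2ab/(a+b)$,
$$p'(x)=\frac{(a+b)(x_0-x)}{4\pi cx^2\sqrt{(b-x)(x-a)}}.$$
Call a bin *regular* if its distance from $\{a,x_0,b\}$ is $kh$ for some real $k\ge1$. On such a bin $|p''/p'|\le C/(kh)$. Hence $q$ is monotone there and vanishes within $Ch/k$ of the midpoint. Thus $\iota_j=h^{-1}\int_{B_j}\operatorname{sgn}q$ is $O(1/k)$, and $\sum_j|\iota_j|\le C\log M$. For absolutely continuous $g$,
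$$\Big|\int_{B_j}g\operatorname{sgn}q\Big|\le h|\iota_j|\sup_{B_j}|g|+h\int_{B_j}|g'|.\tag{14}$$

*The right side of (13).* A regular bin contributes at most $4\sup e^2/\min|p'|$. So do the parts of $B_1$ and $B_M$ where $\kappa\ge h/4$. Since $|p'|\asymp|x-x_0|/\sqrt\kappa$, the total is $O_\prec(Mn^{-4/3}+M^3n^{-2})$. This is $o_p(\tau_n)$ for $M\le n^{3/8}$.

The irregular bins around $x_0$ contribute $O(h\hat\delta)+O_\prec(1/n)=o_p(\tau_n)$.

Where $\kappa<h/4$ we have $|q|\ge\sqrt h/C$, because $\sqrt{1/4}<\int_0^1\sqrt u\,du$. As $M/n$ is polynomially smaller than $\sqrt h$, the inequality $|q|\le|e|$ there forces $|e|\le C\hat\delta\kappa^{-1/2}$ and $\kappa\le C\hat\delta^2/h$. This part contributes $O(\hat\delta^2/\sqrt h)=o_p(\tau_n)$.

*The linear term.* The bin counts contribute $-\sum_j\iota_jD(B_j)/n\prec1/n$. Next,
$$\hat p-p=(\hat a-a)\,\partial_ap+(\hat b-b)\,\partial_bp+O\big(\min(\hat\delta\kappa^{-1/2},\hat\delta^2\kappa^{-3/2})\big),$$
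and the last term has integral $O(\hat\delta^{3/2})=O_p(1/n)$.

Put $K_\pm=1/(\pi c^{3/4}(1\pm\sqrt c)^2)$. The functions $\partial_ap+K_-/(2\sqrt{x-a})$ and $\partial_bp-K_+/(2\sqrt{b-x})$ are bounded and have integrable derivatives. By (14), their integrals against $\operatorname{sgn}q$ are $O(h\log M)=o(\sqrt h)$.

It remains to evaluate $\int_a^b\operatorname{sgn}q(x)\,(2\sqrt{x-a})^{-1}dx$. By (14), the bins with $j>J$ contribute $O(\sqrt{h/J}+h\log M)$. For fixed $j$, substitute $x=a+hu$ and use $p(x)/(K_-\sqrt h)\to\sqrt u$. With $r_j=\int_{j-1}^j\sqrt u\,du$, the contribution of $B_j$ divided by $\sqrt h$ tends to
$$\int_{j-1}^j\frac{\operatorname{sgn}(\sqrt u-r_j)}{2\sqrt u}\,du=\sqrt j+\sqrt{j-1}-2r_j .$$
The Euler–Maclaurin formula gives
$$\sum_{j\le J}\big(\sqrt j+\sqrt{j-1}-2r_j\big)=2\sum_{j\le J}\sqrt j-\sqrt J-\tfrac43J^{3/2}\longrightarrow2\zeta(-\tfrac12)=-\frac{\zeta(3/2)}{2\pi}.$$
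The upper edge is symmetric. Hence
$$\hat s_n-\mathcal B_M=-\frac{\zeta(3/2)}{2\pi}\sqrt h\,\big[K_-(a-\hat a)+K_+(\hat b-b)\big]+o_p(\tau_n).$$
Substituting $h=4\sqrt c/M$ proves the expansion.

*Independence for Gaussian entries.* For complex entries this is known (see Hachem et al., 2016). We give an argument for real entries. The ordered Wishart eigenvalues are associated: coordinatewise nondecreasing functions of them have nonnegative covariance (Dykstra and Hewett, 1978).

Let $\varphi_\pm$ be nondecreasing, 1-Lipschitz and constant near $\pm\infty$. Put $\Phi_-=\varphi_-(n^{2/3}(\lambda_1-a))$ and $\Phi_+=\varphi_+(n^{2/3}(\lambda_n-b))$. Let $x_*=b+2n^{-1/3}$ and $g(x)=9/(x_*-\min(x,b+n^{-1/3}))$. Then $g$ is nondecreasing, and $g'\ge n^{2/3}$ where $|x-b|<n^{-1/3}$. So $\sum_kg(\lambda_k)-\Phi_+$ is nondecreasing for large $n$, and
$$0\le\operatorname{Cov}(\Phi_-,\Phi_+)\le\operatorname{Cov}\Big(\Phi_-,\sum_kg(\lambda_k)\Big)=-9nE[\Delta(z)\Phi]+o(1),$$
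where $z=x_*+in^{-3}$ and $\Phi=\Phi_--E\Phi_-$.

Apply (3) and (5) with $\mathcal R=0$. The term containing $(zm)'$ vanishes because $E\Phi=0$. By (4), $n\Delta^2$ and $(z\Delta)'$ are $O_\prec(n^{-1/3})$. The gradient term is $O(n^{-1/3})$, because $\sum_{i,\mu}G_{i\mu}\partial\lambda_1=2\lambda_1/(\lambda_1-z)$. Since $|d(z)|\asymp n^{-1/6}$, we get $nE[\Delta\Phi]\to0$. Multiples of such $\varphi_\pm$ approximate indicators of half-lines, so the limits are independent. ∎

### B.5 Proof of Theorem 5

By (11) and (12) we may replace $\hat p$ by $p$. Put $\omega=H/n'\sim1/M$ and $\hat D_j=k_j-nF(X_{(k_j)})$. Theorem A.1 gives $\hat D_j\prec1$, while $H\ge n^\delta/2$. So, with overwhelming probability, every bin is nonempty and each $\hat B_j$ with $j>1$ has MP mass $(1+o(1))\omega$.

Since $H\le k_1\le H+M$, the two end bins contribute $O_p(1/M+M/n)=o_p(\Theta_n)$. For $1<j<M$, let $I_j$ be the contribution of $\hat B_j$. Let $\beta_j$ be the $L_1$ distance on $\hat B_j$ between $p$ and its average there, and put
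$$e_j=\omega-\int_{\hat B_j}p=\frac{\hat D_j-\hat D_{j-1}}n+O\Big(\frac1{nM}\Big).$$
The triangle inequality gives
$$\big|I_j-\beta_j-|e_j|\big|\le2\min(\beta_j,|e_j|).\tag{15}$$

*The sum of the $\beta_j$.* Let $u=\min(F,1-F)$. The square-root behaviour of $p$ at the edges gives $p\asymp u^{1/3}$ and $|p'|/p^2\le C/u$, with $|p'|/p^2\sim1/(3u)$ as $u\to0$. Put $u_j=\min(k_{j-1},n-k_j)/n$. On $\hat B_j$ we have $u\asymp u_j$ and $u=u_j+O(\omega)$. Hence $\beta_j\le C\omega^2/u_j$.

When $u_j\to0$ and $u_j/\omega\to\infty$, both $p$ and $p'$ are constant on $\hat B_j$ up to a factor $1+o(1)$. In that range $\beta_j\sim|p'||\hat B_j|^2/4\sim\omega^2/(12u_j)$. Summing at both edges,
$$\sum_j\beta_j=\frac{\omega}{12}\Big(\log\frac1\omega+\log\frac n{k_1}\Big)+o_p(\omega\log M)=\frac{\log M}{6M}+o_p(\Theta_n),\tag{16}$$
because $\log(n/k_1)=\log M+O(1+M^2/n)$.

If $M\le n^{2/5}$, then $\sum_j|e_j|\prec M/n$. This sum and the second term of $\Theta_n$ are then negligible, and the theorem follows. Assume now $M>n^{2/5}$, and note that $v\asymp\sqrt{\log n}$.

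*From order statistics to counts.* Put $\tilde D_k=k-nF(\lambda_k)$ and $k^*=\min(k,n-k)$. We claim that, for $k^*\ge n^\delta/4$,
$$E|\tilde D_k-D(\gamma_k)|\le C(\log n)^{1/3}(n/k^*)^{3/4}.\tag{17}$$
The left side equals $\int P(\mathcal E_x)\,dx$, where $\mathcal E_x$ is the event that exactly one of $\tilde D_k\ge x$ and $D(\gamma_k)\ge x$ holds. By Theorem A.1, the range $|x|>n^{\delta/2}$ is negligible. For the remaining $x$,
$$\tilde D_k\ge x\iff\lambda_k\le\gamma_{k-x}\iff D(\gamma_{k-x})\ge x .$$
Moreover $\kappa(\gamma_{k-x})\asymp\kappa:=(k^*/n)^{2/3}$ and $n|\gamma_{k-x}-\gamma_k|\le C|x|\kappa^{-1/2}$.

Let $L_1=(\log n)^{3/4}$ and $L_2=(\log n)^{1/3}$. For $|x|>L_1$, the first bound in (10) gives $P(\mathcal E_x)\le C\log n/(\kappa x^2)$. For $|x|\le L_1$, the event $\mathcal E_x$ implies either $|D(\gamma_k)-x|\le L_2$ or $|D(\gamma_{k-x})-D(\gamma_k)|>L_2$. By the second bound in (10), the whole integral is at most
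$$\frac{C\log n}{\kappa L_1}+2L_2+\frac{CL_1\log(2+L_1/\kappa)}{\kappa L_2^2}+o(1).$$
This proves (17).

*The sum of the $|e_j|$.* With $r'=r_-+r$, (12) gives $\tilde D_{k_j+r'}-r'\le\hat D_j\le\tilde D_{k_j}$. Combining (17), (10) and $k_j^*\ge H\min(j,M-j)$,
$$\sum_{j=1}^{M-1}E|\hat D_j-D(\gamma_{k_j})|\le CM(\log n)^{1/3}=o(Mv).$$
By Lemma B.3 and Theorem A.1, the variables $Z_j=D((\gamma_{k_{j-1}},\gamma_{k_j}])/v$ satisfy the hypotheses of Lemma B.4. Taking $\phi_j(x)=|x|$ yields
$$\sum_j|e_j|=(1+o_p(1))\sqrt{\frac2\pi}\,\frac{Mv}{n}=(1+o_p(1))\frac{2M\sqrt{\log(n/M)}}{\pi^{3/2}\,n}.\tag{18}$$

Finally, fix $\varepsilon>0$. The sum of the $\beta_j$ over $\bar j\ge\varepsilon M$ is $O_p(1/(\varepsilon M))=o_p(\Theta_n)$. The sum of the $|e_j|$ over $\bar j<\varepsilon M$ has mean at most $(C\sqrt\varepsilon+o(1))Mv/n$. Letting $\varepsilon\to0$ shows that $\sum_j\min(\beta_j,|e_j|)=o_p(\Theta_n)$. The theorem follows from (15), (16) and (18). ∎
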